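# The Price of Importance Weight Variance in Policy Gradients: Linear for Efficient Learners, Cube Root with Unlimited Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

By reusing past trajectories, a *policy gradient* method can reach an $\epsilon$-stationary point with $\widetilde{O}(Dd/\epsilon)$ trajectories, where $d$ is the number of parameters and $D$ bounds the second moment of the importance weights (Montenegro et al., 2025). We determine how far the dependence on $D$ and $\epsilon$ can be improved. The answer depends on computation. Every learner that evaluates the policy at polynomially many parameters needs $\widetilde{\Omega}(\min\{D/\epsilon,\epsilon^{-3/2}\})$ trajectories, however it reuses them. Under subexponential hardness of learning parity with noise, the same holds for polynomial-time learners that are given the code of the policy. With unlimited computation, the optimal rate drops to $\widetilde{\Theta}(\min\{D^{1/3}/\epsilon,\epsilon^{-3/2}\})$. This gain also requires adaptivity: for $D\le\epsilon^{-3/2}$, the optimal rate with $K$ rounds of data collection is $\widetilde{\Theta}((D/K^2+D^{1/3})/\epsilon)$. The bounds match in polylogarithmic dimension, and all hard instances are multi-armed bandits.

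## 1 Introduction

*Policy gradient* (PG) methods maximize the expected return $J(\theta)$ of a parametric policy from sampled trajectories. Since $J$ is non-convex, they are usually compared by the number of trajectories needed to find an *$\epsilon$-stationary point*, i.e., a parameter with $\|\nabla J(\theta)\|_2^2\le\epsilon$. On-policy gradient ascent needs $O(\epsilon^{-2})$ trajectories. Methods that reuse past gradients, such as SRVRPG (Xu et al., 2020) and DEF-PG (Paczolay et al., 2024), need $O(\epsilon^{-3/2})$.

Montenegro et al. (2025) showed that reusing past *trajectories* can do better. Their algorithm, RT-PG, needs $\widetilde O(Dd/\epsilon)$ trajectories when the *importance weights* (IWs) between any two policies have second moment at most $D$. This improves on gradient reuse only when $D\lesssim\epsilon^{-1/2}$. As $D$ can be exponential in the horizon, the dependence on it decides when the guarantee is useful. The authors list this dependence as a limitation and ask whether the assumption can be removed.

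Existing lower bounds do not address this question. Paczolay et al. (2024), building on Arjevani et al. (2023), prove an $\Omega(\epsilon^{-3/2})$ bound in a feedback model that hides states and actions and does not bound the IWs. Chen et al. (2026) allow sample reuse in stochastic optimization, but charge for every evaluation of a stored sample. Both constructions have dimension polynomial in $1/\epsilon$. The lower bound of Cesani et al. (2026) concerns the optimality gap. Table 1 compares the known rates with ours.

| Result | Computation | Deployments | Trajectories |
|---|---|---|---|
| SRVRPG, DEF-PG | efficient | unrestricted | $O(\epsilon^{-3/2})$ |
| RT-PG, full reuse | efficient | unrestricted | $\widetilde O(Dd/\epsilon)$ |
| **Theorems 5.1 and 5.2** | efficient | unrestricted | $\widetilde\Omega(\min\{D/\epsilon,\epsilon^{-3/2}\})$ |
| **Theorem 5.3(a)** | unlimited | unrestricted | $\widetilde\Omega(\min\{D^{1/3}/\epsilon,\epsilon^{-3/2}\})$ |
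| **Theorem 5.3(b)** | unlimited | $K\lesssim\epsilon^{-1/2}$ | $\widetilde\Omega(D/(K^2\epsilon))$ |
| **Theorem 6.1(c)** | unlimited | $K$ | $\widetilde O((D/K^2+K)\,d/\epsilon)$ |

*Table 1: Trajectories needed to find an $\epsilon$-stationary point. Tildes and $\lesssim$ hide polylogarithmic factors.*

**Original Contributions.** We study the following question:

*How much must a learner that reuses trajectories pay for the variance of its importance weights?*

- **Hard Instances:** We construct smooth policies for bandits in which every approximate stationary point in $\mathbb R^d$ reveals the last of a chain of secret keys (Sections 3 and 4).
- **Efficient Learners:** We prove that the linear dependence on $D$ cannot be improved efficiently. The better of RT-PG and gradient reuse is therefore optimal in $(D,\epsilon)$, up to polylogarithmic factors (Section 5).
- **Unlimited Computation:** We prove that the information-theoretic price is $D^{1/3}$, and that it is $D/K^2+D^{1/3}$ with $K$ rounds of data collection (Sections 5 and 6).

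## 2 Background and Notation

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|$ for the Euclidean or operator norm. The symbols $c,C$ denote positive universal constants whose values may change between statements.

**Policy Optimization.** An *instance* consists of a finite-horizon Markov decision process (MDP) and a policy class $\{\pi_\theta:\theta\in\mathbb R^d\}$. Let $p_\theta$ be the trajectory density, $R(\tau)$ the return, and $J(\theta)=\mathbb E_{\tau\sim p_\theta}[R(\tau)]$. We use the two assumptions of Montenegro et al. (2025), with rewards and parameters rescaled so that the regularity constants equal one.

**Assumption 2.1 (Regularity).** For all $\theta$ and $\tau$, we have $|R(\tau)|\le1$, $\|\nabla\log p_\theta(\tau)\|\le1$, and $\|\nabla^2\log p_\theta(\tau)\|\le1$.

**Assumption 2.2 (Bounded $\chi^2$ Divergence).** For all $\theta,\theta'$, we have $\chi^2(p_\theta\|p_{\theta'})\le D-1$.

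An instance satisfying both is a *$D$-instance*. Assumption 2.1 gives $\|\nabla^2J\|\le2$. Assumption 2.2 holds whenever all IWs $p_\theta/p_{\theta'}$ are at most $D$, and our hard instances have this stronger property. Throughout, $D\ge2$ and $0<\epsilon\le1/400$.

**Bandits.** A *bandit* is an MDP in which the first action, or *arm*, leads at random to one of two final states, with rewards $+1$ and $-1$. The policy depends on $\theta$ only at the initial state. One trajectory is one pull of an arm.

**Learners.** A learner is a randomized procedure that collects at most $n$ trajectories and returns a parameter. It may use behavior policies outside the class and may store everything it sees. It *succeeds* on an instance if its output is $\epsilon$-stationary with probability at least $2/3$. By Markov's inequality, our lower bounds also apply to guarantees on $\mathbb E\|\nabla J\|^2$. We consider two possible restrictions.

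- A learner with *$K$ deployments* collects its data in at most $K$ batches. The size and behavior policies of a batch may depend on earlier batches only.
- A learner with *$Q$ evaluations* accesses the policy class at no more than $Q$ adaptively chosen parameters. An evaluation at $\theta$ returns $\pi_\theta$ and its first two derivatives, exactly, at all states and actions.

RT-PG makes one evaluation per iteration. A learner without the second restriction knows the whole policy class.

## 3 Challenges of a Lower Bound under Reuse

This section explains the construction informally.

**Free Estimates.** Stored trajectories give estimates of $J$ at every parameter, so hardness cannot come from the locality of gradient queries. We instead use $T$ secret *keys*. Each key gives access to a signal of size about $\sqrt\epsilon$ on the next one, which takes about $1/\epsilon$ trajectories to read. Following the chain costs $T/\epsilon$.

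**Large Returns.** To exclude stationary points along the chain, the return must grow by about $\sqrt\epsilon$ per key. A late key then stands out by $T\sqrt\epsilon$, and a guess for it can be tested with $1/(T^2\epsilon)$ trajectories. Protecting every key against such tests takes $T^3$ decoy arms each, hence $D\approx T^4$. We spread the return over the keys as in a binary indexed tree (Fenwick, 1994). Few keys then carry a large share, and $T^3$ arms suffice in total. Against efficient learners, the policy itself can check the keys, and about $T$ arms suffice.

**No Boundary.** A bounded smooth function on $\mathbb R^d$ has approximate stationary points in every large ball. All of them must be hidden, including minima and saddles. We tile the space with copies of one landscape.

Embedding a verifiable path in a continuous landscape is an idea from the complexity of local search (Hubáček and Yogev, 2017; Fearnley et al., 2021). Periodic tilings were used by Hollender and Zampetakis (2023), and Chen et al. (2026) also use a chain of hidden sign vectors.

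## 4 Hard Instances

Proofs for this section are in Appendix A.

**Keys, Registers, and Clock.** Fix $T=2^L$ and an integer $k\ge L+1$. For $s\in[T]$, let $m_s$ be the largest power of two dividing $s$. Key $s$ is a vector $u_s\in\{\pm1\}^{k_s}$, whose length $k_s\in[k]$ depends only on $m_s$. Key $0$ is empty, with $k_0=0$ and $m_0=1$.

A point $y\in\mathbb R^{d_0}$ consists of a *clock* $t\in\mathbb R$ and $L+1$ *registers*, one for each value of $m_s$. We write $x_s\in\mathbb R^{k_s}$ for the register of key $s\ge1$. Keys with equal $m_s$ share a register, so $d_0\le1+k^2$.

**Landscape.** Let $h(z)=6z^5-15z^4+10z^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define

$$g(z)=h\Big(\frac{z+3}{6}\Big),\qquad \xi(z)=\frac{(T+1)^{h(z+1)}-1}{T},\qquad c_s(t)=h(4-|t-4s|).$$

The weights are $w_0(t)=g(t)$ and, for $s\in[T]$,

$$w_s(t)=g(t-4s)+(m_s-1)\,\xi(t-4s)-m_s\,\xi(t-4s-4m_s).$$

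Thus key $s$ earns one unit of weight, inherits $m_s-1$ units, and later gives up all $m_s$ units. We compare a register with its key through

$$\beta_s=\prod_{j\in[k_s]}h(2u_{s,j}x_{s,j}-1),\qquad \lambda_s=\frac1k\sum_{j\in[k_s]}g(u_{s,j}x_{s,j}+1).$$

In particular, $\beta_0=1$ and $\lambda_0=0$. With sums over $s=0,\dots,T$, let

$$\bar\beta=\sum_sc_s\beta_s,\qquad\bar\lambda=\sum_sc_s\lambda_s,\qquad F_u(y)=110\sum_sw_s\beta_s+\bar\beta\,\bar\lambda .$$

The first term pushes the clock forward when the current keys are correct. The second lets a correct key pull the neighboring registers toward their own keys.

**Tiling.** Let $d=2d_0-1$, $\rho=1000T$, and $\psi(z)=h(2-|z|/\rho)$. Let $\varphi$ be the even, $12\rho$-periodic function with $\varphi(0)=0$ and $\varphi'(z)=h(z-2)\,h(6\rho-2-z)$ on $[0,6\rho]$.

Write $\theta\in\mathbb R^d$ as $6\rho a+z$, with $a\in\mathbb Z^d$ and $z\in[-3\rho,3\rho)^d$. At least $d_0$ entries of $a$ have the same parity. Let $y$ consist of the first $d_0$ corresponding entries of $z$. Set $\varsigma=1$ if that parity is even and $\varsigma=-1$ otherwise. For a function $f$ on $\mathbb R^{d_0}$, define

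$$f^\uparrow(\theta)=\varsigma f(y)\prod_{i=1}^d\psi(z_i),\qquad\text{and set}\qquad\Phi_u(\theta)=F_u^\uparrow(\theta)-\sum_{i=1}^d\varphi(\theta_i).$$

Finally, let $\mathrm{dec}_s(\theta)$ be the sign pattern of the register $x_s$ of $y$, with $\mathrm{sign}(0)=1$.

**Lemma 4.1 (Stationary Points Reveal the Last Key).** *Let $\delta=c/k^2$. If $\|\nabla\Phi_u(\theta)\|\le\delta$, then $\mathrm{dec}_T(\theta)=u_T$.*

**From the Landscape to a Bandit.** For $B\ge1$, a *$B$-regular dictionary* is a finite list of pairs $(f_\alpha,e_\alpha)$ of $C^2$ functions on $\mathbb R^d$ such that:

- $0\le e_\alpha\le1$, and $e_\alpha=1$ on the support of $f_\alpha$;
- at every point, at most $B$ of the $e_\alpha$ are nonzero;
- all the functions, their gradients, and their Hessians have norm at most $B$.

**Lemma 4.2 (Embedding).** *Consider a $B$-regular dictionary of size $A$, and let $\Gamma\ge3(1+B\log A)$. Introduce two arms $(\alpha,\pm)$ for each $\alpha$, played with probabilities*

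$$\pi_\theta(\alpha,\pm)=\frac1{8B}\Big(A^{e_\alpha(\theta/\Gamma)-1}\pm\frac{f_\alpha(\theta/\Gamma)}{2B}\Big),$$

*and give the remaining probability to an arm of mean zero. If arm $(\alpha,\pm)$ has mean $\pm\mu_\alpha\in[-1,1]$, then Assumption 2.1 holds, all IWs are at most $3A$, and*

$$J(\theta)=\frac1{8B^2}\sum_\alpha\mu_\alpha f_\alpha(\theta/\Gamma).$$

**Lemma 4.3 (Decomposition).** *There is a $B$-regular dictionary, independent of $u$, with $B=O(k^4)$ and the following structure. It contains a function $f_\star$ and, for every $0\le s\le T$ and $v\in\{\pm1\}^{k_s}$, a group $(s,v)$. This group consists of a certificate $f_{s,v}$ and of pointers $f_{s,v,s',j}$, where $s'\in[T]$, $|s'-s|=1$, and $j\in[k_{s'}]$. For every $u$,*

$$\Phi_u=Tf_\star+\sum_{s=0}^T\Big(m_sf_{s,u_s}+\sum_{s',j}u_{s',j}\,f_{s,u_s,s',j}\Big).\tag{1}$$

*For $s\ge1$, all functions $f_\alpha,e_\alpha$ of group $(s,v)$ vanish near $\theta$ unless $\mathrm{dec}_s(\theta)=v$.*

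This dictionary has $\log A=O(k)$. We can therefore fix integers $B$ and $\Gamma$ that depend only on $k$, grow polynomially in it, and are valid for every sub-dictionary. Let $\eta$ be the smallest number of the form $2^i$, $i\in\mathbb Z$, that is at least $8B^2\Gamma\sqrt\epsilon/\delta$. Then $\eta\le(Ck)^C\sqrt\epsilon$. Whenever $\sum_\alpha\mu_\alpha f_\alpha=\eta\Phi_u$, Lemmas 4.1 and 4.2 give

$$\|\nabla J(\theta)\|^2\le\epsilon\quad\Longrightarrow\quad\mathrm{dec}_T(\theta/\Gamma)=u_T.\tag{2}$$

## 5 Lower Bounds

Proofs for this section are in Appendix B.

**Efficient Learners.** Our first bound is unconditional and allows any number of deployments.

**Theorem 5.1 (Bounded Number of Evaluations).** *Let $Q\ge1$ and $\Lambda=(C\log(QD))^C$. If a learner with $Q$ evaluations succeeds on all bandit $D$-instances of dimension at most $C\log^2(QD)$, then*

$$n\ge\frac1\Lambda\min\Big\{\frac D\epsilon,\ \epsilon^{-3/2}\Big\}.$$

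The budget $Q$ enters only through its logarithm, so the result also covers quasi-polynomial budgets. In the proof, the policy checks the keys, and the rewards reveal only the coordinatewise products of consecutive keys. The learner must read all $T$ products to obtain $u_T$.

One may object that a learner usually has the code of its policy. The bound survives under the following standard assumption on learning parity with noise (LPN). The algorithm of Blum et al. (2003) for this problem takes time $2^{O(k/\log k)}$.

**Assumption 5.1 (Subexponential LPN).** There is $\nu\in(0,1]$ such that the following holds for all large $k$. No randomized circuit of size $2^{k^\nu}$ recovers a uniform $b\in\mathbb F_2^k$ with probability at least $1/20$ from independent samples $(a,\langle a,b\rangle+e)$, where $a$ is uniform and $e\sim\mathrm{Bernoulli}(1/8)$.

**Theorem 5.2 (Bounded Computation).** *Suppose Assumption 5.1 holds. Consider learners that are randomized circuits of size $Q$ and receive a program for the policy and its first two derivatives. The program runs in time polynomial in the number of arms, the input length, and the number of bits of precision. Then the bound of Theorem 5.1 holds, with $\Lambda$ and the dimension both at most $(C'\log(QD/\epsilon))^{C'}$. Here $C'$ depends only on the constants of Assumption 5.1.*

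**Unlimited Computation.** We now let the learner know the policy class and compute without limit.

**Theorem 5.3 (All Learners).** *Let $\Lambda=(C\log D)^C$. Suppose that a learner succeeds on all bandit $D$-instances of dimension at most $C\log^2D$.*

*(a) With any number of deployments, $n\ge\Lambda^{-1}\min\{D^{1/3}/\epsilon,\ \epsilon^{-3/2}\}$.*

*(b) With $1\le K\le\epsilon^{-1/2}/\Lambda$ deployments, $n\ge D/(\Lambda K^2\epsilon)$.*

Each part uses a single, publicly known policy class, and only the arm means are unknown. Taking $D=\epsilon^{-3/2}$ in part (a) shows that a rate of $\widetilde O(\mathrm{poly}(d)/\epsilon)$ is impossible without Assumption 2.2.

## 6 Matching Sample Complexity

We match these bounds with one algorithm, analyzed in Appendix C. Let $\sigma=\sqrt\epsilon$. Let $\mathcal N$ be the set of points of the lattice $\frac{\sigma}{100\sqrt d}\mathbb Z^d$ with norm at most $24/\sigma$, and put $\ell=\log(60|\mathcal N|/\sigma)=O(d\log(d/\epsilon))$.

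Given $N$ trajectories from $\pi_{\theta_b}$ and a second-moment bound $V$, we use truncated IWs (Ionides, 2008):

$$\big(\widehat J(\theta),\widehat\nabla J(\theta)\big)=\frac1N\sum_{i=1}^N\min\Big\{\frac{p_\theta(\tau_i)}{p_{\theta_b}(\tau_i)},\sqrt{\frac{VN}{\ell}}\Big\}R(\tau_i)\,\big(1,\nabla\log p_\theta(\tau_i)\big).$$

The value $\widehat J$ is then clipped to $[-1,1]$.

> **Algorithm 1.** *Input:* a bound $V$, a radius $r$, and an optional warm-start size $N_0$.
>
> 1. Set $\theta=0$. If $N_0$ is given, collect $N_0$ trajectories with $\pi_0$, form $\widehat J$ with second-moment bound $D$, and let $\theta$ maximize $\widehat J(\theta)-\frac\sigma8\|\theta\|$ over $\mathcal N$.
> 2. Set $\theta_b=\theta$ and collect $N=\lceil144V\ell/\epsilon\rceil$ trajectories with $\pi_{\theta_b}$.
> 3. While $\|\theta-\theta_b\|\le r$, compute $G=\widehat\nabla J(\theta)$. If $\|G\|\le3\sigma/4$, return $\theta$. Otherwise, move to the lattice point nearest to $\theta+\frac\sigma8G/\|G\|$.
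> 4. Go to Step 2.

Taking several steps on one batch follows Metelli et al. (2018). A coarse global search before a local one goes back to Aldous (1983), and Lowy et al. (2024) use it to find stationary points privately.

**Theorem 6.1 (Upper Bounds).** *Algorithm 1 succeeds on every $D$-instance within each of the following budgets.*

*(a) With $V=D$, $r=\infty$, and no warm start: one deployment, $O(1/\epsilon)$ evaluations, and $n=O(D\ell/\epsilon)$.*

*(b) With $V=3$, $r=1$, and no warm start: $O(\epsilon^{-1/2})$ deployments, $O(1/\epsilon)$ evaluations, and $n=O(\ell\,\epsilon^{-3/2})$.*

*(c) For $K\ge2$, with $V=3$, $r=1$, and $N_0=\lceil2304D\ell/((K-1)^2\epsilon)\rceil$: $K$ deployments and*

$$n=O\Big(\Big(\frac D{K^2}+K\Big)\frac\ell\epsilon\Big).$$

**Corollary 6.2 (Optimal Rates).** *Consider $D$-instances of dimension at most $d$, where $d$ is polylogarithmic in $D/\epsilon$ and large enough for the relevant theorem of Section 5. Up to polylogarithmic factors, the optimal number of trajectories is:*

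- *$\min\{D/\epsilon,\epsilon^{-3/2}\}$ with $Q$ evaluations, for $C/\epsilon\le Q\le\mathrm{poly}(D/\epsilon)$;*
- *$\min\{D^{1/3}/\epsilon,\epsilon^{-3/2}\}$ with no restriction;*
- *$(D/K^2+D^{1/3})/\epsilon$ with $K\ge1$ deployments, for $D\le\epsilon^{-3/2}$.*

**Strengths.** The corollary exhibits a polynomial gap between efficient and unrestricted learning. At $D=\epsilon^{-1/2}$, the two rates are $\epsilon^{-3/2}$ and $\epsilon^{-7/6}$. It also quantifies the value of adaptivity: with unlimited computation, doubling the number of deployments divides the rate by four, until $K\approx D^{1/3}$.

**Limitations.** The hard policy classes are designed for the proof, and we have not optimized the logarithmic factors. The warm start takes time exponential in $d$. We do not determine the rates in constant dimension or the optimal dependence on $d$.

**Comparison with RT-PG.** For $D\le\epsilon^{-1/2}$, the rate $D/\epsilon$ of RT-PG is optimal in two senses: among efficient learners, and among learners with one deployment. Improving it by a polynomial factor requires both superpolynomial computation and polynomially many deployments.

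## 7 Conclusion

We determined the dependence of PG sample complexity on the IW variance, up to polylogarithmic factors. Until the rate of gradient reuse takes over, it is linear for efficient learners and a cube root for unrestricted ones. It remains open which structured policy classes admit an efficient warm start, and hence the cube-root rate in polynomial time.

## Appendix A: Proofs of Section 4

The function $h$ is $C^2$, with $h'(z)=30z^2(1-z)^2$ on $[0,1]$. It satisfies

$$0\le h'\le2,\qquad|h''|\le6,\qquad(h')^2\le12h,\qquad h'\ge h(1-h).$$

The third inequality holds for every nonnegative function on $\mathbb R$ with $|h''|\le6$. The fourth follows from $h(z)\le10z^3$ and $1-h(z)\le10(1-z)^3$ on $[0,1]$. Moreover, $0\le g'\le1$, with $g'\ge1/11$ on $[-2,2]$ and $g'\ge1/40$ on $[-5/2,-2]$.

For $s\in[T]$, let $I_s=[4s-4,4s+4m_s]$. Call a key $s\ge0$ *current* at time $t$ if $|t-4s|\le3$, that is, if $c_s(t)=1$.

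**Lemma A.1 (Weights).**

1. *For $s\in[T]$, we have $0\le w_s\le m_s$, and $w_s,c_s$ vanish outside the interior of $I_s$. Intervals of keys sharing a register have disjoint interiors. For $s<T$, we have $I_s\subseteq[0,4T]$.*
2. *For $t\in[-2,4T]$, we have $\sum_{s=0}^Tw_s'(t)\ge1/11$.*
3. *If $s$ is current, then $w_s'\le1+2k(w_s+1)$. Otherwise, $w_s'\le0$.*

*Proof.* The first two terms of $w_s$ rise from $0$ to a total of $m_s$ within $[4s-3,4s+3]$. The last term removes this amount within $[4s+4m_s-1,4s+4m_s]$, which starts no earlier than $4s+3$. The next key in the same register is $s+2m_s$, and its interval starts at $4s+8m_s-4\ge4s+4m_s$. Also, $s+m_s\le T$ for $s<T$. This proves the first claim.

The keys $s'\ge1$ with $s'+m_{s'}=s$ are $s-2^i$ for $2^i<m_s$, and their values $m_{s'}$ sum to $m_s-1$. All terms in $\xi$ therefore cancel for $t<8T-1$, leaving $\sum_sw_s=\sum_sg(t-4s)$. For $t\in[-2,4T]$, some $s$ has $|t-4s|\le2$, which gives the second claim.

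Finally, $\xi'\le2\log(T+1)(\xi+1/T)\le2k(\xi+1/T)$. For a current key, the last term of $w_s$ is zero, so $(m_s-1)\xi(t-4s)\le w_s$. For any other key, only the last term can vary. ∎

### Proof of Lemma 4.1

At any time, at most two of the $c_s$ are nonzero, and at most one has a nonzero derivative. Hence

$$\bar\beta,\ \bar\lambda,\ |\partial_t\bar\beta|,\ |\partial_t\bar\lambda|\le2,\qquad|\partial_t(\bar\beta\bar\lambda)|\le8.$$

By Lemma A.1, $0\le F_u\le110\cdot2T+4\le224T$. Also, $\partial_iF_u(y)=0$ whenever $|y_i|\ge8T$.

**Part (i): Reduction to One Tile.** Suppose that $|z_i|>\rho$ for some $i$. Then $|\varphi'(\theta_i)|=1$, whereas $|\partial_iF_u^\uparrow|\le224T\cdot2/\rho<1/2$. This contradicts $\|\nabla\Phi_u\|\le\delta$.

Hence $\|z\|_\infty\le\rho$, where $\psi=1$ and $\psi'=0$. Since $\varphi'(6\rho a_i+z_i)=(-1)^{a_i}\varphi'(z_i)$, the gradient of $\Phi_u$ in the coordinates $y$ is $\varsigma\nabla\Psi(y)$, where

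$$\Psi(y)=F_u(y)-\sum_i\varphi(y_i),\qquad\varphi'(y_i)=\mathrm{sign}(y_i)\,h(|y_i|-2).$$

All partial derivatives of $\Psi$ are thus at most $\delta$ in absolute value. It suffices to prove $\beta_T>0$. We assume $\beta_T=0$ and show that $|\partial_t\Psi|\ge1/2$.

**Part (ii): The Clock Is Outside the Chain.** If $t\le-2$, then $\partial_t\Psi=110g'(t)+h(|t|-2)\ge1/2$, as one sees by splitting at $t=-5/2$. If $t\ge4T$, then $\beta_T=0$ and Lemma A.1 give $\partial_tF_u=0$, so $\partial_t\Psi=-1$. From now on, $t\in[-2,4T]$.

**Part (iii): All Current Keys Have $\beta_s=1$.** Every other key has $w_s'\le0$. Therefore $\sum_sw_s'\beta_s\ge\sum_sw_s'\ge1/11$, and $\partial_t\Psi\ge10-8-1=1$.

**Part (iv): Some Current Key Has $\beta_s<1$.** Consider any such key, which has $s\ge1$, and put $\zeta_j=u_{s,j}x_{s,j}$. At time $t$, its register enters $F_u$ only through $\beta_s$ and $\lambda_s$. Thus

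$$\partial_{\zeta_j}\Psi=(110w_s+\bar\lambda)\,\partial_{\zeta_j}\beta_s+\frac{\bar\beta}{k}\,g'(\zeta_j+1)-\varphi'(\zeta_j).$$

If $\zeta_j<1$, all three summands are nonnegative, so each is at most $\delta$. The third summand forces $\zeta_j>-3$. Such an index $j$ exists because $\beta_s<1$, and the second summand then gives

$$\bar\beta\le\gamma:=11k\delta.$$

For small $c$, we have $\gamma\le1/2$. Every current key then has $\beta_s\le\gamma$, so the preceding argument applies to each of them. In particular, key $0$ is not current, which gives $t>3$ and $\varphi'(t)=1$.

Fix a current key. From $h'\ge h(1-h)$ we obtain

$$\sum_j\partial_{\zeta_j}\beta_s\ge2\beta_s\sum_j\big(1-h(2\zeta_j-1)\big)\ge2\beta_s(1-\beta_s)\ge\beta_s.$$

Only indices with $\zeta_j<1$ contribute to the left-hand side. The bound on the first summand therefore gives $110w_s\beta_s\le k\delta\le\gamma$. By Lemma A.1, $110w_s'\beta_s\le Ck\gamma$. There are at most two current keys, and the others have $w_s'\beta_s\le0$.

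For every key, $|c_s'|\beta_s\le\sqrt{12c_s\beta_s}\le\sqrt{12\gamma}$. Combining these bounds,

$$\partial_t\Psi\le-1+2Ck\gamma+2\sqrt{12\gamma}+2\gamma.$$

Since $\gamma=11c/k$, the right-hand side is at most $-1/2$ for small $c$. ∎

### Proof of Lemma 4.2

Let $q_{\alpha,\pm}=A^{e_\alpha-1}\pm f_\alpha/(2B)$. The function $f_\alpha$ and its derivatives vanish unless $e_\alpha=1$. Hence

$$\frac1{2A}\le\frac12A^{e_\alpha-1}\le q_{\alpha,\pm}\le\frac32,\qquad\sum_{\alpha,\pm}q_{\alpha,\pm}\le2(B+1)\le4B.$$

The extra arm thus has probability at least $1/2$, and all IWs are at most $3A$. The formula for $J$ follows from $q_{\alpha,+}-q_{\alpha,-}=f_\alpha/B$.

Let $M=1+B\log A$. Differentiation gives $\|\nabla q_{\alpha,\pm}\|\le2Mq_{\alpha,\pm}$ and $\|\nabla^2q_{\alpha,\pm}\|\le2M^2q_{\alpha,\pm}$. Summing over arms, the same relative bounds hold for the probability of the extra arm. Before rescaling, all log-probabilities therefore have gradient at most $2M$ and Hessian at most $6M^2$ in norm. Dividing the argument by $\Gamma\ge3M$ gives Assumption 2.1. ∎

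### Proof of Lemma 4.3

Let $\beta_{s,v},\lambda_{s,v}$ be $\beta_s,\lambda_s$ with $v$ in place of $u_s$. Let $g_\pm(x)=(g(1+x)\pm g(1-x))/2$, so that $g(bx+1)=g_+(x)+b\,g_-(x)$ for $b=\pm1$. Define $f_\star=-T^{-1}\sum_i\varphi(\theta_i)$ and

$$f_{s,v}=\Big[\frac{\beta_{s,v}}{m_s}\Big(110w_s+c_s^2\lambda_{s,v}+\frac1k\sum_{s',j}c_sc_{s'}\,g_+(x_{s',j})\Big)\Big]^\uparrow,$$

$$f_{s,v,s',j}=\Big[\frac1k\,\beta_{s,v}\,c_sc_{s'}\,g_-(x_{s',j})\Big]^\uparrow.$$

Since $c_sc_{s'}=0$ for $|s-s'|\ge2$, expanding $\bar\beta\bar\lambda$ gives (1).

Take $e_\star=1$. For all members of group $(s,v)$, take

$$e_{s,v}=h(t-4s+5)\,h(4s+4m_s+1-t)\prod_{j\in[k_s]}h(4v_jx_{s,j}-1)\prod_{i=1}^dh(2\rho+1-|z_i|),$$

omitting the first two factors when $s=0$. This function equals one on the supports of the members of the group. All functions of a group vanish near the boundaries of the tiles, so they are $C^2$ on $\mathbb R^d$. They also vanish near every point with $v_jx_{s,j}\le0$ for some $j$, which proves the last claim.

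At any point, $e_{s,v}\ne0$ for at most two keys $s$ per register, besides key $0$, and for at most one $v$ per key. Each group has at most $2k+1$ members, so $O(k^2)$ of the $e_\alpha$ are nonzero.

Finally, $|\xi'|=O(k)$ and $|\xi''|=O(k^2)$. Hence all the functions and their first and second partial derivatives are $O(k^2)$. Since $d=O(k^2)$, we can take $B=O(k^4)$. ∎

## Appendix B: Proofs of Section 5

We begin with two auxiliary lemmas. The first covers the cases in which $D$ or $1/\epsilon$ is too small for a chain.

**Lemma B.1.** *A learner that succeeds on all one-dimensional bandit $2$-instances has $n\ge1/(400\epsilon)$.*

*Proof.* Take four arms, with probabilities $(1\pm\frac13\cos\theta)/4$ and $(1\pm\frac13\sin\theta)/4$. Assumption 2.1 holds, and the IWs are at most $2$. Give one pair the means $\pm9\sqrt\epsilon$ and the other pair mean zero.

The two choices yield $J_1=\frac32\sqrt\epsilon\cos\theta$ and $J_2=\frac32\sqrt\epsilon\sin\theta$. Since $(J_1')^2+(J_2')^2>2\epsilon$, they have no common $\epsilon$-stationary point. Each pull contributes at most $81\epsilon$ to the KL divergence, so Pinsker's inequality gives $1/3\le\sqrt{81n\epsilon/2}$. ∎

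In the rest of this appendix, $N=\lfloor1/(k\eta^2)\rfloor$.

**Lemma B.2 (Guessing).** *Let $b$ be uniform on $\{\pm1\}^{k'}$, with $k'\le k$. A procedure has side information independent of $b$ and makes at most $N$ adaptive observations in $\{\pm1\}$. Given $b$ and the past, each has mean in $[-\eta,\eta]$. Then the procedure guesses $b$ with probability at most $4\cdot2^{-k'}$.*

*Proof.* Let $\mathbb E_0$ refer to the experiment in which the observations are fair coins, and let $Z_b$ be the likelihood ratio of $b$ with respect to it. For $|\mu|\le\eta$,

$$\tfrac12\big((1+\mu)^k+(1-\mu)^k\big)\le\cosh(k\eta)\le e^{k^2\eta^2/2}.$$

Hence $\mathbb E_0Z_b^k\le e^{Nk^2\eta^2/2}\le e^{k/2}$. The guessing probability is at most

$$2^{-k'}\,\mathbb E_0\max_bZ_b\le2^{-k'}\Big(\sum_b\mathbb E_0Z_b^k\Big)^{1/k}\le2\sqrt e\cdot2^{-k'}.\qquad∎$$

### Proof of Theorem 5.1

**Part (i): The Instances.** Let $k=\lceil\log_2(16QD^2)\rceil$, and let all keys $s\in[T]$ have length $k$. Let $T\ge1$ be the largest power of two with

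$$T\le\min\Big\{\frac D{15k},\ \frac1{2\eta\sqrt k}\Big\}.\tag{3}$$

If there is none, then $\min\{D,\epsilon^{-1/2}\}\le(Ck)^C$, and Lemma B.1 proves the theorem. Otherwise, $L+1\le k$, $\eta T\le1/2$, and $N\ge1/(2k\eta^2)$.

Draw $b_1,\dots,b_T$ independently and uniformly from $\{\pm1\}^k$. Set $u_{s,j}=\prod_{r\le s}b_{r,j}$, with the convention $u_{0,j}=1$. We apply Lemma 4.2 to the following dictionary, which depends on $u$. Each function keeps its $e_\alpha$ from Lemma 4.3.

| Index $\alpha$ | Function | $\mu_\alpha$ |
|---|---|---|
| $\star$ | $f_\star$ | $\eta T$ |
| $s$ | $f_{s,u_s}$ | $\eta m_s$ |
| $(s,s',j)$ | $u_{s,j}\,f_{s,u_s,s',j}$ | $\eta\,u_{s,j}u_{s',j}$ |

Its size is $A\le T+2+2kT\le5kT$, so this is a $D$-instance. By (1), $\sum_\alpha\mu_\alpha f_\alpha=\eta\Phi_u$, and (2) applies.

Call the arms with $\{s,s'\}=\{r-1,r\}$ *link $r$*. Their means are $\pm\eta b_{r,j}$. Arms outside the links have known means.

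**Part (ii): Evaluations Are Equality Tests.** The functions with first index $s$ depend only on $u_s$. For $s\ge1$, they vanish near $\theta/\Gamma$ unless $\mathrm{dec}_s(\theta/\Gamma)=u_s$. An evaluation can therefore be simulated by $T$ tests of the form "is $u_s=v$?". We regard the output as one more test, on key $T$. There are at most $2QT$ tests, and an $\epsilon$-stationary output makes the last guess correct.

**Part (iii): No Link Can Be Skipped.** Suppose that $n<TN$. At any moment, let $r^*$ be the first link that has been pulled fewer than $N$ times. It always exists. Call a test *lucky* if it correctly guesses a key $s\ge r^*$.

Consider a modified experiment in which tests on keys $s<r^*$ are answered truthfully and all other tests are answered "no". It agrees with the real experiment until the first lucky test. Since $T\ge r^*$, the probability of an $\epsilon$-stationary output is at most the probability of a lucky test in the modified experiment.

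Fix a test number and a link $r$. Given all $b_i$ with $i\ne r$, we can simulate the modified experiment for as long as link $r$ has fewer than $N$ pulls, using only the rewards of those pulls. Indeed, during this time $r^*\le r$, so truthful answers involve only $b_1,\dots,b_{r-1}$.

If the fixed test is lucky and is made while $r^*=r$, it determines $b_r$. By Lemma B.2, this has probability at most $4\cdot2^{-k}$. A union bound over tests and links shows that the output is $\epsilon$-stationary with probability at most $8QT^22^{-k}\le1/2$.

A successful learner therefore has $n\ge TN\ge T/(2k\eta^2)$. The choice (3) and the bound $\eta\le(Ck)^C\sqrt\epsilon$ conclude the proof. ∎

### Proof of Theorem 5.2

We use the preceding instances, with $k=\lceil(C_1\log(QD/\epsilon))^{1/\nu}\rceil$ for a sufficiently large $C_1$. As before, Lemma B.1 covers the case in which (3) has no solution. We identify $\{\pm1\}^k$ with $\mathbb F_2^k$.

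**Part (i): The Program.** For each $s\in[T]$, the program stores $Ck$ independent LPN samples with secret $u_s$. It answers "is $u_s=v$?" affirmatively when $v$ agrees with at least three quarters of them. It then computes the policy from these answers, as in Part (ii) above, using the explicit formulas of Appendix A.

The true key agrees with a sample with probability $7/8$, and any other vector with probability $1/2$. By Hoeffding's inequality, all possible tests are answered correctly except with probability $T2^ke^{-Ck/32}\le1/100$.

**Part (ii): Removing One Link.** Suppose that a successful learner has $n\le TN/10$. Draw $r\in[T]$ uniformly and independently. Let $E$ be the event that the output decodes to $u_T$ and that link $r$ is pulled at most $N$ times. By (2) and Markov's inequality,

$$\mathbb P(E)\ge\tfrac23-\tfrac1{100}-\tfrac1{10}\ge\tfrac12.$$

Stop the learner if it attempts more than $N$ pulls of link $r$. Let $\mathbb P_0$ be the experiment in which the rewards of that link are fair coins. The likelihood ratio $Z$ satisfies $\mathbb E_0Z^2\le(1+\eta^2)^N\le e$. By the Cauchy–Schwarz inequality, $\mathbb P_0(E)\ge\mathbb P(E)^2/e>1/11$.

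**Part (iii): The Reduction.** Given LPN samples with secret $b$, we simulate $\mathbb P_0$ with $b_r=b$. We draw the other $b_i$ ourselves. Keys $s<r$ are then known. Every other key equals $b$ plus a known vector, so its samples are obtained by shifting the labels of fresh samples for $b$. The rewards under $\mathbb P_0$ have known dyadic means and can be sampled exactly.

On the event $E$, we recover $u_T$ and hence $b$. The reduction has size $\mathrm{poly}(Q,D,1/\epsilon,k)\le2^{k^\nu}$, contradicting Assumption 5.1. Hence $n>TN/10$. ∎

### Proof of Theorem 5.3

**Part (i): The Instances.** Let $k=\lceil\log_2D\rceil$. Let $T,W\ge2$ be powers of two with

$$\eta T\le\tfrac12,\qquad27kWT^2\le D.\tag{4}$$

Choose the key lengths so that $2^{k_s}=Wm_s^2$. Then $k_s\in[k]$ and $L+1\le k$.

Apply Lemma 4.2 to the entire dictionary of Lemma 4.3, so that the policy class does not depend on $u$. Since $\sum_{s\in[T]}m_s^2\le\frac32T^2$, the dictionary has size $A\le1+3k(1+\frac32WT^2)\le9kWT^2$. The IWs are thus at most $D$.

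Draw the keys independently and uniformly. Let $\mu_\alpha$ be $\eta$ times the coefficient of $f_\alpha$ in (1), so that (2) applies. Arms of a group $(s,v)$ with $v\ne u_s$ have mean zero. Those of group $(s,u_s)$ have means at most $\eta m_s$ in absolute value, which depend only on $u_{s-1}$ and $u_{s+1}$.

We claim that no learner succeeds if $n\le W/(10\eta^2)$ and one of the following holds:

- **Case I:** it uses at most $T-1$ deployments;
- **Case II:** $n\le(T-1)N$.

**Part (ii): A Reference Experiment.** Divide the run into at most $T-1$ *stages*. These are the deployments in Case I and consecutive blocks of $N$ pulls in Case II. In the reference experiment $\mathbb P_0$, all arms of all groups $(s,v)$ with $s\ge r$ have mean zero during stage $r$. Other arms keep their true means.

Under $\mathbb P_0$, the transcript through stage $r$ depends only on $u_1,\dots,u_r$. In particular, the output is independent of $u_T$. It decodes to $u_T$ with probability $1/(WT^2)\le1/8$.

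**Part (iii): Comparing the Experiments.** Let $n_r(s,v)$ be the number of pulls in group $(s,v)$ during stage $r$. The KL divergence from a fair sign to a sign of mean $\mu$ is $-\frac12\log(1-\mu^2)$, which is at most $\mu^2$ for $|\mu|\le1/2$. For the joint laws of keys and transcript, the chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\sum_r\sum_{s\ge r}\eta^2m_s^2\,\mathbb E_0[n_r(s,u_s)].$$

If $s>r$, the counts $n_r(s,\cdot)$ are independent of $u_s$. In Case I this also holds for $s=r$, because the pulls of a deployment are chosen before it starts. Each such term equals

$$\eta^2m_s^2\,2^{-k_s}\sum_v\mathbb E_0[n_r(s,v)]=\frac{\eta^2}{W}\sum_v\mathbb E_0[n_r(s,v)],$$

so these terms sum to at most $n\eta^2/W$.

It remains to treat $s=r$ in Case II. Condition on all keys except $u_r$. Through stage $r$, the only rewards that depend on $u_r$ come from pointers of group $(r-1,u_{r-1})$ pulled during stage $r$. There are at most $N$ of them, with means $\pm\eta$. By Lemma B.2, each pull of stage $r$ falls in group $(r,u_r)$ with probability at most $4\cdot2^{-k_r}$. These terms sum to at most $4n\eta^2/W$.

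In both cases, $\mathrm{KL}(\mathbb P_0\|\mathbb P)\le5n\eta^2/W\le1/2$. By (2) and Pinsker's inequality, the output is $\epsilon$-stationary with probability at most $1/8+1/2<2/3$. This proves the claim.

**Part (iv): Rate Computation.** For (a), let $T=W$ be the largest power of two not exceeding

$$\min\Big\{\Big(\frac D{27k}\Big)^{1/3},\ \frac1{2\eta\sqrt k}\Big\}.$$

If this minimum is below $2$, Lemma B.1 suffices. Otherwise, (4) holds and $N\ge1/(2k\eta^2)$. Case II then shows that success requires $n>T/(10k\eta^2)$.

For (b), let $T$ be the power of two in $(K,2K]$. The bound on $K$ ensures $\eta T\le1/2$. If $D/(27kT^2)<2$, Lemma B.1 suffices. Otherwise, let $W$ be the largest power of two not exceeding $D/(27kT^2)$. Case I shows that success requires

$$n>\frac W{10\eta^2}\ge\frac D{2160\,kK^2\eta^2}.$$

Both parts now follow from $\eta\le(Ck)^C\sqrt\epsilon$. ∎

## Appendix C: Proofs of Section 6

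We use Bernstein's inequality in Hilbert space (Pinelis, 1994). For independent centered vectors with $\|Y_i\|\le M$ and $\mathbb E\|Y_i\|^2\le V$, it states that, with probability at least $1-2e^{-\ell}$,

$$\Big\|\frac1N\sum_{i=1}^NY_i\Big\|\le\sqrt{\frac{2V\ell}N}+\frac{2M\ell}{3N}.$$

**Lemma C.1.** *Fix $\theta$ and $\theta_b$ such that $X=p_\theta/p_{\theta_b}$ satisfies $\mathbb E_{p_{\theta_b}}[X^2]\le V$. Each of $\widehat J(\theta)$ and $\widehat\nabla J(\theta)$ has error at most $3\sqrt{V\ell/N}$ with probability at least $1-2e^{-\ell}$.*

*Proof.* Let $U=\sqrt{VN/\ell}$ be the truncation level. The bias is at most $\mathbb E(X-U)_+\le V/(4U)$. Apply Bernstein's inequality with $M=2U$, and note that $\sqrt2+\frac43+\frac14\le3$. Clipping cannot increase the error. ∎

### Proof of Theorem 6.1

**Part (i): Accuracy.** The bound $V$ is valid at every $\theta$ with $\|\theta-\theta_b\|\le r$. For $r=\infty$, this is Assumption 2.2. For $r=1$, Assumption 2.1 bounds the IWs by $e<3$.

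Apply Lemma C.1, conditionally on the past, to each of the first $\lfloor10/\sigma\rfloor$ batches and each point of $\mathcal N$ at which that batch may be used. By the choice of $\ell$, all the bounds hold with probability at least $2/3$. We work on this event. Gradient estimates then have error at most $\sigma/4$. The warm-start values have error at most $\Delta=\sigma(K-1)/16$.

**Part (ii): Progress.** Rounding moves a point by at most $\sigma/200$. A step $v$ therefore satisfies $\|v\|\le0.13\sigma$ and $\langle G,v\rangle\ge0.12\sigma\|G\|\ge0.09\sigma^2$. By smoothness,

$$J(\theta+v)-J(\theta)\ge0.09\sigma^2-\frac\sigma4\|v\|-\|v\|^2\ge\frac{\sigma^2}{25}\ge\frac\sigma4\|v\|.\tag{5}$$

Since $|J|\le1$, there are at most $50/\epsilon$ steps, and their total length $P$ is at most $8/\sigma$.

Let $\theta_1$ be the point chosen in Step 1. Comparing its penalized value with that of $0$ gives $\|\theta_1\|\le16/\sigma$. Each return to Step 2 consumes more than one unit of path length. By induction, all iterates lie in $\mathcal N$, and at most $2+8/\sigma\le10/\sigma$ batches are used. Part (i) thus covers the entire run.

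The output satisfies $\|\nabla J\|\le3\sigma/4+\sigma/4=\sigma$. This proves (a) and (b).

**Part (iii): Effect of the Warm Start.** Let $\theta$ be the output. By (5) and the choice of $\theta_1$,

$$\frac\sigma4P\le J(\theta)-J(\theta_1)\le2\Delta+\frac\sigma8\big(\|\theta\|-\|\theta_1\|\big)\le2\Delta+\frac\sigma8P.$$

Hence $P\le16\Delta/\sigma=K-1$, and the algorithm returns to Step 2 at most $K-2$ times. Including the warm start and the first local batch, it uses at most $K$ deployments and $N_0+(K-1)N$ trajectories. This proves (c).

In each case, we stop the algorithm if it would exceed the stated budget. This does not happen on the event of Part (i). ∎

### Proof of Corollary 6.2

The first rate follows from Theorem 5.1 and Theorem 6.1(a,b). The second follows from Theorem 5.3(a) and Theorem 6.1(b,c), with $K=\lceil D^{1/3}\rceil$.

For the third rate, the upper bound is Theorem 6.1(a) if $K=1$. Otherwise, it is Theorem 6.1(c) with $\min\{K,\lceil D^{1/3}\rceil\}$ deployments.

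For the lower bound, Theorem 5.3(a) gives the term $D^{1/3}/\epsilon$, since $D^{1/3}\le\epsilon^{-1/2}$. Theorem 5.3(b) gives the other term when $K\le\epsilon^{-1/2}/\Lambda$. For larger $K$, we have $D/K^2\le\Lambda^2D^{1/3}$, so part (a) suffices. ∎
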